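# Randomized linear-time decoding of real expander codes with the ℓ₂-ℓ₁ guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guruswami, Lee and Wigderson built real codes of length $N$ and constant rate from $N^\delta$ random bits, and corrected a constant fraction of errors in time $N^{1+O(\delta)}$. Their decoder has an $\ell_1$-$\ell_1$ guarantee with factor $2^{O(1/\delta)}$. They left open whether a fast decoder can achieve the stronger $\ell_2$-$\ell_1$ guarantee.**

**For each fixed $\delta>0$ we use $N^\delta$ random bits to build a code that, with high probability, has an $\ell_2$-$\ell_1$ decoder with factor $2^{O(1/\delta)}$ running in time $O(N/\delta)$ on a real RAM with rounding. The decoder is randomized. On every input, including inputs chosen with knowledge of the code, it succeeds with probability at least $1-1/N$. Its $\ell_1$-$\ell_1$ factor and the fraction of errors it corrects do not depend on $\delta$. A deterministic version achieves the $\ell_2$-$\ell_1$ bound in time $O(N\log^2N)$.**

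## I. Introduction

Let $A$ be a real matrix with $N$ columns and at most $\eta N$ rows. We study the problem of approximating a vector $c$ from $Ac$ and a corrupted copy $y=c+f$. When $c\in\ker(A)$ this is error-correction over the reals, and when $y=0$ it is compressed sensing. Let $\sigma_k(f)$ keep the $\lfloor k\rfloor$ entries of $f$ of largest magnitude. An output $c'$ satisfies the $\ell_p$-$\ell_1$ guarantee with error fraction $\beta$ and factor $C$ if

$$\|c'-c\|_p\le C\,N^{1/p-1}\,\|f-\sigma_{\beta N}(f)\|_1 .\tag{1}$$

By Hölder's inequality, (1) becomes stronger as $p$ grows. The case $p=2$ forces $\ker(A)$ to be a nearly Euclidean section of $\ell_1^N$.

Guruswami, Lee and Wigderson [10] obtain such sections by imposing a short random code at each vertex of an expander. Their main theorem gives an iterative decoder satisfying (1) for $p=1$. For $p=2$ they need linear programming, and their error fraction then decays exponentially in $1/\delta$.

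We keep their construction, change the short code, and reach $p=2$ in linear time. In each row below the matrix uses $N^\delta$ random bits and $\beta$ depends only on $\eta$.

| Decoder | Time | Factor for $p=1$ | Factor for $p=2$ |
|---|---|---|---|
| [10, Theorem 3], deterministic | $N^{1+O(\delta)}$ | $2^{O(1/\delta)}$ | none proved |
| Theorem 7, deterministic | $O(N\log^2N)$ | $2^{O(1/\delta)}$ | $2^{O(1/\delta)}$ |
| Theorem 7, randomized | $O(N/\delta)$ | $O(1)$ | $2^{O(1/\delta)}$ |

Time counts arithmetic and word operations, and the last row also uses rounding. The factor for $p=2$ has the same form as the distortion bound of [10], which we do not improve.

To our knowledge, linear time was not known for $p=2$ for any single matrix that handles all inputs, even a fully random one. The standard fast algorithms [4], [19] multiply repeatedly by a restricted isometry, at the cost of at least a fast Fourier transform per product. Linear time is possible if the matrix is drawn independently of the signal [18], but an adversary who sees the matrix is then excluded.

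More is known for $p<2$. Lossless expanders give a constant factor and fast recovery for $p=1$ [1], [13], so our $\ell_1$ bound is not new in isolation. Bhattacharyya and Nair [2] analyze $\ell_1$-minimization for bounded-degree Tanner matrices. Karnin [14] constructs suitable subspaces explicitly for every $p<2$, again with decoding by linear programming. Along the way we give a deterministic linear-time decoder for every $p<2$ (Theorem 1). Guruswami, Manohar and Mosheiff [11] show that random bounded-degree matrices fail at $p=2$.

Our matrix therefore has many dense checks, and the decoder evaluates few of them. The dense checks are Walsh characters. Summing a word over the cosets of a random subgroup turns them into checks on a shorter word, which we can afford to decode. This removes only errors of inverse polylogarithmic density, so an expander with a much shorter local code is used first to bring the errors down to that density.

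Several ingredients are borrowed. Alternating decoding and its analysis come from [22], [24], [10], work lists from [22], and the use of different checks for different sparsity scales from [9]. Summing over cosets is the hashing step of sparse Fourier and Walsh transforms [12], [21], [6]. Cheraghchi and Indyk [6] also randomize recovery to gain speed. We use medians as in [5], hard thresholding as in [4], Freivalds's random check, and table lookup on short blocks.

## II. Tanner matrices and local decoding

Our machine performs arithmetic and comparisons on reals at unit cost. It has $O(\log N)$-bit words with the usual operations, and it can draw random words. In Lemma 5, and nowhere else, it converts a real $x$ into the word $\lfloor x\rfloor \bmod Q$. Tables that depend only on the matrix are computed together with the matrix. The $k$ largest of $n$ numbers can be found in time $O(n)$ [3]. Unless stated otherwise, constants depend only on the redundancy parameter $\eta$ or $\varepsilon$.

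*Definition 1:* A vector $y\in\mathbb R^n$ is *$(\beta,\tau)$-close* to $c$ if $|y_u-c_u|>\tau$ for at most $\beta n$ indices $u$. Let $M$ have $n\ge2$ columns and let $K\ge2$. A *$(\beta,K)$-decoder* for $M$ is a possibly randomized algorithm that receives $y$ and $Mc$, but not $\tau$. Whenever $y$ is $(\beta,\tau)$-close to $c$, its output $c'$ satisfies

$$\mathbb E\|c'-c\|_2^2\le K^2\tau^2n,\qquad\text{and always}\quad \|c'-c\|_2\le n^K\tau .$$

For a deterministic decoder the first bound implies the second. Put $K_1=K\sqrt{2/\beta}$. If $y=c+a+g$ and $a$ has at most $\beta n/2$ nonzero entries, then $y$ is $(\beta,\tau)$-close to $c$ with $\tau^2=2\|g\|_2^2/(\beta n)$. Hence

$$\mathbb E\|c'-c\|_2^2\le K_1^2\|g\|_2^2 .\tag{2}$$

We need a classical fact about sign matrices [15], [16]. For $0<\varepsilon\le1/2$ there is $c_0\ge1$ such that, with probability $1-o(1)$, a random $\lfloor\varepsilon b\rfloor\times b$ sign matrix $M_0$ satisfies

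$$M_0M_0^T\succeq I,\qquad \|x\|_2\le c_0\|x\|_1/\sqrt b\quad\text{for all }x\in\ker M_0 .\tag{3}$$

For such a matrix, $\ell_1$-minimization is a deterministic $(1/(16c_0^2),4c_0)$-decoder. Indeed, let $x$ minimize $\|x\|_1$ subject to $M_0x=M_0f$, where $f=y-c$. Put $h=f-x$, and let $T$ be the set where $|f_u|>\tau$. By (3), $\|h_T\|_1\le\|h\|_1/4$. Minimality gives $\|h_{T^c}\|_1-\|h_T\|_1\le2\|f_{T^c}\|_1$. So $\|h\|_1\le4b\tau$ and $\|h\|_2\le4c_0\tau\sqrt b$. Enumerating basic solutions finds $x$ in time $2^{O(b)}$.

*Definition 2:* Let $G$ be a $d$-regular bipartite multigraph with $n$ edges, and let $M$ have $d$ columns. For $x\in\mathbb R^n$, let $x_v\in\mathbb R^d$ list the entries on the edges at vertex $v$. The *Tanner matrix* $T(G,M)$ maps $x$ to $(Mx_v)_v$.

If $M$ has at most $\alpha d$ rows, then $T(G,M)$ has at most $2\alpha n$ rows. We always take $G$ to be Ramanujan. Such multigraphs exist for all degrees and sizes [17] and can be found in deterministic polynomial time [7]. For vertex sets $S,S'$ on opposite sides, the expander mixing lemma gives

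$$e(S,S')\le d^2|S||S'|/n+2\sqrt{d|S||S'|}.\tag{4}$$

*Theorem 1:* For every $0<\eta<1$ there are $\beta_1,C_1>0$ such that the following holds for each fixed $1\le p<2$ and all large $N$. One can construct, in deterministic polynomial time, a $\{0,\pm1\}$ matrix with $N$ columns, at most $\eta N$ rows, and $O_p(1)$ nonzero entries in each row and column. A deterministic algorithm achieves (1) for this matrix, with error fraction $\beta_1$ and factor $C_1$, in time $O_p(N)$.

We prove the theorem through two lemmas that also apply to large degrees.

### A. Full and lazy rounds

Let $M$ have at most $d$ rows and a $(\beta,K)$-decoder. Put $\kappa=64/(\beta^2d)$, and assume $d$ is so large that $7d\kappa^2\le1$. Let $r_j=\kappa^{j-1}n$, and let $J=O(\log_dn)$ be the first index with $r_J<1$.

The algorithm maintains a vector on the edges, equal to $z^j$ after round $j$. Odd rounds work on the left side and even rounds on the right side. A *full round* applies the decoder at every vertex of the current side, with independent coins.

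The *defect* $\rho_v$ is the Euclidean distance from the current $z_v$ to the affine space $\{x:Mx=Mc_v\}$. Using the stored pseudoinverse $M^+$, the projection onto this space and $\rho_v^2$ can be computed in time $O(d^2)$. A *lazy round* $j$ uses a deterministic decoder and a list of vertices:

> Among the listed vertices on the current side, select the $\lceil2r_{j-1}\rceil$ with the largest defects, or all of them if there are fewer. At each selected vertex, decode and then project onto its affine space. Remove the current side from the list, and add all neighbors of the selected vertices.

The projection does not increase the distance to $c_v$.

### B. Analysis of the rounds

Suppose $z^0$ is $(\beta^2/8,\tau)$-close to $c$, and let $R_0$ be the set of edges whose error exceeds $\tau$. Let $S_j$ consist of the vertices on the side of round $j$ that meet more than $\beta d/2$ edges of $R_{j-1}$. Let $R_j$ be the set of edges at $S_j$. These sets do not depend on the coins. Write $g^j$ for $z^j-c$ with the entries in $R_j$ set to zero, so that $\|g^0\|_2\le\tau\sqrt n$.

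*Lemma 2:* We have $|R_j|\le r_j$ for all $j$. If round $j$ is full, then

$$\mathbb E\big[\|g^j\|_2^2\mid z^{j-1}\big]\le K_1^2\|g^{j-1}\|_2^2,\qquad \|z^j-c\|_1\le d^{K+1}\|z^{j-1}-c\|_1,$$

and $\|g^j_v\|_2\le d^K\|g^{j-1}\|_\infty$ at every vertex $v$ of the current side.

*Proof:* Counting edges gives $|S_1|\le\beta n/(4d)$. If $|S_j|\le\beta n/(4d)$, then (4) gives

$$\beta d|S_{j+1}|/2\le\beta d|S_{j+1}|/4+2\sqrt{d|S_j||S_{j+1}|}.$$

So $|S_{j+1}|\le\kappa|S_j|$, and the bound on $|R_j|$ follows.

For the expectation, sum (2) over the vertices of the current side outside $S_j$. The other two bounds follow from the worst-case bound in Definition 1. Apply it with threshold $\|z^{j-1}_v-c_v\|_\infty$ at every vertex, and with threshold $\|g^{j-1}\|_\infty$ outside $S_j$. ∎

*Lemma 3:* Let $t<J$ and let rounds $t+1,\dots,J$ be lazy. Suppose that after round $t$ we have $\|g^t\|_2\le\mu$ and every unlisted vertex has defect at most $\mu/\sqrt{r_t}$. Put $D=2K_1+1$. Then

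$$\|z^J-c\|_2\le D^{J-t}\mu .$$

If $1\le p<2$, $\gamma=1/p-1/2$ and $\kappa^\gamma\le1/(2D)$, then also $\|z^J-c\|_p\le3D^4\mu\,n^\gamma$. On every input, the lazy rounds make at most $6dr_t$ additions to the list.

*Proof:* Let $\mu_j=D^{j-t}\mu$ and $\theta_j=\mu_j/\sqrt{r_j}$. We show by induction that after round $j$ we have $\|g^j\|_2\le\mu_j$ and every unlisted vertex has defect at most $\theta_j$.

In round $j$, call a vertex of the current side *touched* if it meets $R_{j-1}$. At most $r_{j-1}$ vertices are touched. An untouched vertex has $\rho_v\le\|g_v^{j-1}\|_2$, so at most $r_{j-1}$ of these have defect above $\theta_{j-1}$. Thus at most $2r_{j-1}$ vertices of this side have defect above $\theta_{j-1}$. They are all listed, and hence all selected.

After the round, every defect on this side is at most $\theta_{j-1}\le\theta_j$. An unlisted vertex on the other side was already unlisted, and its edges have not changed. This proves the claim about defects.

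Now take $v\notin S_j$ on the current side. If $v$ is selected or untouched, its error after the round is at most $K_1\|g^{j-1}_v\|_2$. Otherwise let $x$ be the projection of $z_v^{j-1}$ onto its affine space, so that $\|x-z^{j-1}_v\|_2\le\theta_{j-1}$. On input $(x,Mc_v)=(x,Mx)$ the decoder must return $x$, because $x$ is $(\beta,0)$-close to itself. Applying (2) to the same input gives

$$\|x-c_v\|_2\le K_1\big(\|g_v^{j-1}\|_2+\theta_{j-1}\big).$$

At most $r_{j-1}$ vertices fall in this last case. The triangle inequality therefore gives

$$\|g^j\|_2\le K_1\mu_{j-1}+(K_1+1)\theta_{j-1}\sqrt{r_{j-1}}=\mu_j .$$

Since $R_J$ is empty, the $\ell_2$ bound follows.

Round $i\le J$ selects at most $3r_{i-1}$ vertices, so at most $6r_j$ selections occur after round $j$. This bounds the additions to the list.

Let $U_j$ consist of $R_j$ and all edges changed after round $j$. Then $U_J=\emptyset$ and $|U_j|\le7dr_j\le\kappa^{j-3}n$. Outside $U_j$ the final error agrees with $g^j$. Assign each edge to the first $j\ge t$ for which it lies outside $U_j$. At most $n\min(1,\kappa^{i-4})$ edges are assigned to $j=t+i$. By Hölder's inequality,

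$$\|z^J-c\|_p\le\mu n^\gamma\sum_{i\ge0}D^i\min\big(1,\kappa^{(i-4)\gamma}\big)\le3D^4\mu n^\gamma .\qquad∎$$

*Proof of Theorem 1:* Take $\varepsilon=\eta/4$, and let $\beta,K$ be the parameters of $\ell_1$-minimization above. They do not depend on the local length. Choose a constant $d$ large enough for (3) and Lemma 3, and find a matrix $M_0$ of length $d$ satisfying (3) by exhaustive search. Pad $c$ and $y$ with zeros to a length $n\le2N$ divisible by $d$. Use $T(G,M_0)$ with the padded columns deleted.

Set

$$\beta_1=\beta^2/16,\qquad \tau=\|f-\sigma_{\beta_1N}(f)\|_1/(\beta_1N).\tag{5}$$

At most $2\beta_1N$ entries of $f$ exceed $\tau$ in magnitude, so $y$ is $(\beta^2/8,\tau)$-close to $c$. List all vertices and apply Lemma 3 with $t=0$ and $\mu=\tau\sqrt n$. The error in $\ell_p$ is at most $3D^4\tau n^{1/p}$, which is (1). There are $O_p(n)$ list entries, and each costs constant time. ∎

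## III. A local matrix with a linear-time decoder

The $\ell_2$ bound in Lemma 3 is constant when $d$ is a fixed power of $n$. We therefore need a long local code that can itself be decoded in linear time.

*Theorem 4:* Let $\varepsilon\le1/37$ be a power of $1/2$. There are $\beta,K$ such that the following holds for all large powers of two $d$. Using $O(d)$ random bits and polynomial time, one can construct a $\{0,\pm1\}$ matrix with $d$ columns that, with probability $1-o(1)$, has at most $37\varepsilon d$ rows and two $(\beta,K)$-decoders. One is randomized and runs in time $O(d)$. The other is deterministic and runs in time $O(d\log^2d)$.

### A. Very short blocks

Let $x\in\mathbb R^k$, and let $\lambda$ be uniform in $\{0,\dots,L-1\}^k$. Then

$$|\langle\lambda,x\rangle|\le L\|x\|_1,\qquad \Pr\big[\,|\langle\lambda,x\rangle|<\|x\|_\infty/2\,\big]\le1/L.\tag{6}$$

For the second bound, fix every entry of $\lambda$ except one that multiplies a largest entry of $x$. At most one of its values is bad.

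*Lemma 5:* Let $b$ be large, with $b^2=O(\log N)$. Stack a matrix $M_0$ satisfying (3) with the matrix of Theorem 1 for length $b$, $p=1$ and redundancy $\varepsilon$. The result has a $(\beta_1,O(1))$-decoder that runs in time $O(b)$, using tables of size $2^{O(b^2)}$.

*Proof:* First run the decoder of Theorem 1 and call its output $y$. Then $f=y-c$ satisfies $\|f\|_1\le C_1b\tau$. Put $s=M_0f$, and note that $\|s\|_\infty\le\|f\|_1$.

Draw $\lambda$ with $L=2^b$, look up $M_0^T\lambda$, and compute

$$t=|\langle M_0^T\lambda,y\rangle-\langle\lambda,M_0c\rangle|=|\langle\lambda,s\rangle| .$$

If $t=0$, output $y$. Otherwise put $\Delta=t/4^b$ and $Q=4^{b+2}$. The integer vector

$$w=M_0\lfloor y/\Delta\rfloor-\lfloor M_0c/\Delta\rfloor$$

satisfies $\|w-s/\Delta\|_\infty\le b+1$. We do not compute $w$. Instead we pack the residues modulo $Q$ of the two rounded vectors into an index of $O(b^2)$ bits. The index determines the vector $w'\equiv w\pmod Q$ with entries in $[-Q/2,Q/2)$. A table returns a solution $x$ of $M_0x=w'$ of least $\ell_1$ norm, and we output $y-\Delta x$. This takes time $O(b)$.

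Suppose first that $t\ge\|s\|_\infty/2$. If $t=0$, then $f\in\ker M_0$ and $\|f\|_2\le c_0\|f\|_1/\sqrt b$. If $t>0$, then $\|w\|_\infty<Q/2$, so $w'=w$. By (3) and (6), the vector $f'=M_0^+(\Delta w-s)$ satisfies

$$\|f'\|_2\le\sqrt b\,(b+1)\,b\,2^{-b}\|f\|_1\le\|f\|_1/\sqrt b .$$

Since $M_0(f+f')=\Delta w$, minimality gives $\|\Delta x\|_1\le2\|f\|_1$. Thus $f+f'-\Delta x$ is a kernel vector of $\ell_1$ norm at most $4\|f\|_1$. The $\ell_2$ error is at most $(4c_0+1)\|f\|_1/\sqrt b=O(\tau\sqrt b)$.

The remaining case $t<\|s\|_\infty/2$ has probability at most $2^{-b}$. By (3), any correction we make has $\|\Delta x\|_1\le\Delta bQ/2=8bt$. So the error is at most $5b\|f\|_1\le b^3\tau$. Both requirements of Definition 1 follow. ∎

### B. Folding Walsh checks

Index $\mathbb R^n$, where $n=2^m$, by $\mathbb F_2^m$, and write $\hat x(\omega)=\sum_u(-1)^{\omega\cdot u}x_u$. For $\Omega\subseteq\mathbb F_2^m$, let $W_\Omega$ be the sign matrix that maps $x$ to $(\hat x(\omega))_{\omega\in\Omega}$.

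*Lemma 6:* Fix $\varepsilon$ and an integer $\Gamma\ge1$. Include each point in $\Omega$ independently with probability $\varepsilon$. With probability $1-o(1)$ we have $|\Omega|\le2\varepsilon n$, and there is a randomized $O(n)$-time algorithm with the following property. Suppose $z=c+a+g$, where $a$ has at most $s=\lfloor n/m^8\rfloor$ nonzero entries and

$$\|a\|_1+\|g\|_1\le m^\Gamma n\tau .$$

Given $z$ and $W_\Omega c$, the algorithm outputs $c'$ with

$$\mathbb E\|c'-c\|_2^2=O(\|g\|_2^2+n\tau^2),\qquad\text{and always}\quad\|c'-c\|_2\le n^2\tau .$$

A deterministic algorithm achieves the same bounds in time $O(nm^2)$. The constants depend on $\varepsilon$ and $\Gamma$.

*Proof:* **Folds.** Let $F$ be the power of two in $[m^2,2m^2)$, and put $B=n/F$. Identify $\mathbb F_2^m$ with the field of order $n$. Draw a uniform field element $\alpha$, replacing $0$ by $1$, and let $h(u)$ be the first $\log_2B$ bits of $\alpha u$. The map $h$ is linear and onto, its fibers have size $F$, and

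$$\Pr[h(u)=h(u')]\le F/n=1/B\qquad(u\ne u').\tag{7}$$

Draw an independent uniform $\xi\in\mathbb F_2^m$. The *fold* $\Phi:\mathbb R^n\to\mathbb R^B$ is

$$(\Phi x)_i=\sum_{u:\,h(u)=i}(-1)^{\xi\cdot u}x_u .$$

All values of $h(u)$, $\xi\cdot u$ and $h^T\zeta$ can be listed by linearity in time $O(n)$. Direct computation gives

$$\mathbb E\|\Phi x\|_2^2=\|x\|_2^2,\qquad \widehat{\Phi x}(\zeta)=\hat x(\xi+h^T\zeta).$$

So $W_\Omega c$ supplies the Walsh coefficients of $\Phi c$ on $\Omega'=\{\zeta:\xi+h^T\zeta\in\Omega\}$. Let $P$ be $1/\varepsilon$ times the orthogonal projection onto the span of these characters. We can compute $P\Phi(z-c)$ in time $O(n)$, and multiply a vector by $P$ in time $O(Bm)$.

**Every fold has a restricted isometry.** Fix a fold, put $k=3s$, and let $\Sigma$ be the set of $k$-sparse unit vectors in $\mathbb R^B$. Consider

$$Z=\sup_{x\in\Sigma}|\langle x,(P-I)x\rangle|=\frac1{\varepsilon B}\sup_{x\in\Sigma}\Big|\sum_\zeta(\mathbf 1_{\Omega'}(\zeta)-\varepsilon)\,\hat x(\zeta)^2\Big| .$$

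The indicators are independent, because $h^T$ is injective. An inequality of Rudelson and Vershynin [20] (see also [8, Chapter 12]) states that, for independent uniform signs $\chi_\zeta$,

$$\mathbb E\sup_{x\in\Sigma}\Big|\sum_\zeta\chi_\zeta\,\hat x(\zeta)^2\Big|=O\big(\sqrt{kB}\,\log^2B\big).$$

Since $k/B\le6m^{-6}$, symmetrization and contraction give $\mathbb EZ=O(1/m)$.

As a function of the indicators, $Z$ is convex. Its Lipschitz constant is at most $\sqrt{k/B}/\varepsilon=O(m^{-3})$, because $\sum_\zeta\hat x(\zeta)^4\le kB$ on $\Sigma$. By Talagrand's inequality [23], a convex $\Lambda$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability $O(e^{-c_1t^2/\Lambda^2})$, for an absolute $c_1>0$. Thus $\Pr[Z>1/4]\le e^{-m^5}$ for large $m$.

There are at most $n^2$ folds. The same estimate holds for the *trivial fold*, in which $\Phi=I$ and $B=n$. Hence, with probability $1-o(1)$, we have $Z\le1/4$ for all of them, and $|\Omega|\le2\varepsilon n$ by Chernoff's bound. Fix such an $\Omega$. From now on all probabilities refer to the algorithm's coins.

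**Decoding one fold.** Start with $x^0=0$ and perform $2m$ steps of

$$x^{j+1}=\sigma_s(v^j),\qquad v^j=x^j+P\big(\Phi(z-c)-x^j\big).$$

This takes time $O(n+Bm^2)=O(n)$. Note that $\Phi a$ is $s$-sparse and that

$$v^j-\Phi a=(I-P)(x^j-\Phi a)+P\Phi g .$$

Let $T$ be the union of the supports of $x^j$, $x^{j+1}$ and $\Phi a$. Since $x^{j+1}$ is a best $s$-sparse approximation of $v^j_T$, and $|T|\le k$,

$$\|x^{j+1}-\Phi a\|_2\le2\|v_T^j-\Phi a\|_2\le\tfrac12\|x^j-\Phi a\|_2+\tfrac2\varepsilon\|\Phi g\|_2 .$$

Also $\|\Phi a\|_2\le\|a\|_1\le n^2\tau$. So the final error $e=x^{2m}-\Phi a$ is $2s$-sparse and satisfies

$$\|e\|_2\le\tau+\tfrac4\varepsilon\|\Phi g\|_2,\qquad \mathbb E\|e\|_2^2=O(\tau^2+\|g\|_2^2).\tag{8}$$

The deterministic algorithm uses the trivial fold and outputs $z-x^{2m}$. By (8) it has the stated guarantees.

**Unfolding.** A random fold gives an estimate of each $a_u$, namely

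$$(-1)^{\xi\cdot u}x^{2m}_{h(u)}=a_u\pm e_{h(u)}+I_u,\qquad I_u=\sum_{u'\ne u,\ h(u')=h(u)}\pm a_{u'} .$$

Put $\ell=\Gamma+6$ and $L=2\ell+1$. Decode $L$ independent folds, let $\tilde a_u$ be the median of their estimates, and output $c'=z-\tilde a$. The total time is $O(n)$.

Each estimate is within $\|a\|_1+\tau+4\|g\|_1/\varepsilon$ of $a_u$. This gives $\|c'-c\|_2\le n^2\tau$ for large $n$.

It remains to bound the mean square error. Each entry of $e$ is copied to $F$ coordinates, and we must show that the median removes this factor $F$. Fix $t>0$. For one random fold define

$$H=\{i:|e_i|>t\},\qquad \nu(t)=\mathbb E|H|,\qquad p_u=\Pr[h(u)\in H].$$

Then $\nu\le2s$ and $\|p\|_1=F\nu$. The set $H$ may depend on the fold in any way. Nevertheless, the Cauchy–Schwarz inequality and (7) give

$$\|p\|_2^2=\mathbb E\sum_{i\in H}\sum_{h(u)=i}p_u\le\sqrt\nu\,\Big(\mathbb E\sum_i\Big(\sum_{h(u)=i}p_u\Big)^2\Big)^{1/2}\le\sqrt\nu\,\Big(\|p\|_2^2+\frac{F^2\nu^2}B\Big)^{1/2}.$$

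We have $F^2\nu/B\le2F^3/m^8\le1$. So $\|p\|_2^4\le\nu\|p\|_2^2+\nu^2$, and therefore

$$\sum_up_u^2\le2\nu(t).\tag{9}$$

Next, $|I_u|>t$ requires a collision between $u$ and an entry of $a$ of magnitude above $t/F$. With $t_0=4m^{\Gamma+4}\tau$, (7) gives

$$\Pr[|I_u|>t]\le q(t):=\min(2m^{-6},\,t_0/t).$$

Our choice of $\ell$ ensures that

$$\int_0^\infty2t\,q(t)^\ell\,dt\le(2m^{-6})^{\ell-4}\int_0^\infty2t\min(1,t_0/t)^4\,dt=2t_0^2\,(2m^{-6})^{\Gamma+2}\le\tau^2 .\tag{10}$$

If $|\tilde a_u-a_u|>2t$, then at least $\ell+1$ estimates are off by more than $2t$. So either two folds have $|e_{h(u)}|>t$, or $\ell$ folds have $|I_u|>t$. By independence and (9),

$$\sum_u\Pr\big[|\tilde a_u-a_u|>2t\big]\le L^2\nu(t)+2^Ln\,q(t)^\ell .$$

Multiply by $8t$ and integrate. Since $\int_0^\infty2t\,\nu(t)\,dt=\mathbb E\|e\|_2^2$, (10) gives

$$\mathbb E\|\tilde a-a\|_2^2\le4L^2\,\mathbb E\|e\|_2^2+2^{L+2}n\tau^2 .$$

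The lemma follows from (8) and the identity $c'-c=g+a-\tilde a$. ∎

### C. Proof of Theorem 4

We first show how to lengthen a matrix. Let $n=2^m$ be large, and let $d'$ be the power of two in $[m^9,2m^9)$. Suppose $M$ has $d'$ columns, at most $\alpha d'\le d'$ rows, and a $(\beta,K)$-decoder with $\beta,K$ constant. Stack three matrices of length $n$:

- the matrix of Theorem 1, with $p=1$ and redundancy $\varepsilon$;
- the Tanner matrix $T(G,M)$;
- the matrix $W_\Omega$ of Lemma 6.

The stack has at most $(2\alpha+3\varepsilon)n$ rows.

Let $y$ be $(\beta_1,\tau)$-close to $c$. The decoder of Theorem 1 produces $z^0$ with $\|z^0-c\|_1\le C_1n\tau$. In particular, $z^0$ is $(\beta^2/8,\,8C_1\tau/\beta^2)$-close to $c$. Run two full rounds. With $\Gamma=\lceil20(K+1)\rceil$ and $m$ large, Lemma 2 gives

$$|R_2|\le\frac{64n}{\beta^2d'}\le\frac n{m^8},\qquad\mathbb E\|g^2\|_2^2=O(n\tau^2),\qquad\|z^2-c\|_1\le m^\Gamma n\tau .$$

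The last bound holds for every outcome of the coins. Condition on $z^2$ and apply Lemma 6, with $g=g^2$ and with $a$ the restriction of $z^2-c$ to $R_2$. We obtain a $(\beta_1,K')$-decoder for the stack, where $K'$ depends only on $\varepsilon,\beta,K$.

This decoder makes $2n/d'$ calls to the decoder of $M$. It spends further time $O(n)$ in the randomized version and $O(n\log^2n)$ in the deterministic version.

Now lengthen three times, ending at length $d$. The initial length $b=\Theta((\log\log\log d)^9)$ tends to infinity. At this length use the matrix of Lemma 5, with $\ell_1$-minimization as its deterministic decoder. The tables have size $2^{O(b^2)}\le d$, and the minimization takes time $2^{O(b)}\le\log d$. The two running times follow.

The successive redundancies are at most $2\varepsilon$, $7\varepsilon$, $17\varepsilon$ and $37\varepsilon$. The random choices are one sign matrix and three sets $\Omega$. They use $O(d)$ bits, and each succeeds with probability $1-o(1)$. ∎

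## IV. Error-correction and compressed sensing in linear time

*Theorem 7 (Main):* For every $0<\eta<1$ there are $\beta_*,C>0$ such that the following holds for each fixed $0<\delta\le1$ and all large $N$. A polynomial-time construction using at most $N^\delta$ random bits produces a $\{0,\pm1\}$ matrix $A$ with $N$ columns. With probability $1-o(1)$, the matrix has at most $\eta N$ rows and the following property.

There is a randomized algorithm, with worst-case running time $O(N/\delta)$ in the model of Section II, such that for all $c,f\in\mathbb R^N$, given $y=c+f$ and $Ac$, its output $c'$ satisfies

$$\|c'-c\|_2\le\frac{C^{1/\delta}}{\sqrt N}\,\|f-\sigma_{\beta_*N}(f)\|_1\tag{11}$$

and

$$\|c'-c\|_1\le C\,\|f-\sigma_{\beta_*N}(f)\|_1\tag{12}$$

with probability at least $1-1/N$ over its own coins. There is also a deterministic algorithm that satisfies (11) on every input in time $O(N\log^2N)$, without rounding.

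For fixed $\delta$, the randomized running time is optimal up to a constant, since the output has $N$ entries. Neither algorithm is told the noise level, and neither running time depends on the magnitude of the errors. As in [10], the output need not satisfy $Ac'=Ac$.

To construct $A$, let $\varepsilon$ be the largest power of $1/2$ not exceeding $\eta/148$, and take $\beta,K$ from Theorem 4. Let $d$ be the largest power of two not exceeding $N^{\delta/(64K)}$, and let $M$ be the matrix of Theorem 4. Pad with zeros to a power of two $n<2N$, and let $A$ be $T(G,M)$ with the padded columns deleted. It has at most $74\varepsilon n\le\eta N$ rows and uses $O(d)\le N^\delta$ random bits.

We use the notation of Section II. Here $8<J=O(1/\delta)$.

### A. The decoding algorithm

Full rounds alone would give (11) in mean square. To obtain high probability and (12), we switch to lazy rounds early. Start from $z^0=y$.

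1. Run eight full rounds with the randomized decoder of $M$.
2. Draw $\lceil3\log_dn\rceil$ independent uniform vectors $\lambda\in\{0,\dots,d-1\}^d$. For each vertex $v$, let $\tilde\rho_v$ be the largest of the values $|\langle\lambda,M^+(Mz^8_v-Mc_v)\rangle|$. On each side, list the $k=\lceil8d^4r_8\rceil$ vertices with the largest $\tilde\rho_v$.
3. Run lazy rounds $9,\dots,J$ with the deterministic decoder of $M$, and output $z^J$ without the padding.

### B. Analysis of the algorithm

**Running time.** Step 1 takes time $O(n)$. In Step 2 we compute $(M^+)^T\lambda$ and $M^T(M^+)^T\lambda$ once for each $\lambda$, in time $O(d^2)$. Each value then costs $O(d)$, so the step takes time $O(n/\delta)$. Since $r_8=O(n/d^7)$, Step 3 handles at most $2k+6dr_8=O(n/d^3)$ list entries. Each costs $O(d^2)$.

**Noise after Step 1.** Put $\beta_*=\beta^2/16$, and define $\tau$ as in (5) with $\beta_*$ in place of $\beta_1$. Then $y$ is $(\beta^2/8,\tau)$-close to $c$.

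Fix $j\le8$ and condition on $z^{j-1}$. By Lemma 2, $\|g^j\|_2^2$ is a sum of $n/d$ independent variables in $[0,d^{16K}\tau^2]$, and its mean is at most $K_1^2\|g^{j-1}\|_2^2$. By Hoeffding's inequality, it exceeds its mean by more than $n\tau^2$ with probability at most $\exp(-n/d^{32K})\le e^{-\sqrt N}$. So, except with probability $8e^{-\sqrt N}$,

$$\|g^8\|_2\le\mu:=(K_1^2+1)^4\,\tau\sqrt n .\tag{13}$$

**The initial list.** The vector $M^+(Mz_v^8-Mc_v)$ has Euclidean norm $\rho_v$. By (6) and a union bound, except with probability $2/n^2$ every vertex satisfies

$$\rho_v/(2\sqrt d)\le\tilde\rho_v\le d^{3/2}\rho_v .\tag{14}$$

Thus (13) and (14) both hold with probability at least $1-1/N$. Assume that they do.

On each side, at most $r_8\le k/2$ vertices meet $R_8$. By (13), at most $k/2$ of the others have $\rho_v>\mu\sqrt{2/k}$. So at most $k$ vertices on that side have $\tilde\rho_v>d^{3/2}\mu\sqrt{2/k}$, and all of these are listed. By (14), every unlisted vertex has

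$$\rho_v\le2d^2\mu\sqrt{2/k}\le\mu/\sqrt{r_8}.$$

**The final error.** Lemma 3 now applies with $t=8$, and $\sqrt\kappa\le1/(2D)$ for large $N$. It gives

$$\|z^J-c\|_2\le D^J\mu=2^{O(1/\delta)}\tau\sqrt n,\qquad\|z^J-c\|_1\le3D^4\mu\sqrt n=O(\tau n).$$

Substituting the value of $\tau$ proves (11) and (12).

The deterministic algorithm runs $J$ full rounds with the deterministic decoder of $M$. By Lemma 2 its error is at most $K_1^J\tau\sqrt n$, which gives (11). Its running time is $O(Jn\log^2d)=O(N\log^2N)$. This proves Theorem 7. ∎
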